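# A Size Dichotomy for Non-Markovian Homomorphisms of Finite POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homomorphism that merges history-action pairs whose optimal action-values differ by at most $\varepsilon$ yields a near-optimal policy, even if the merged process is not Markovian. We ask how small such a Q-uniform homomorphism can be when the environment is a finite POMDP. Every finite POMDP falls into one of two cases. Either it needs $\Omega(\log(1/\varepsilon))$ abstract states, or a canonical finite automaton of doubly exponential size is an exact homomorphism. The logarithmic rate is attained, doubly exponential size is sometimes necessary, and it is decidable which case holds. For homomorphisms that preserve only the optimal value, there is no such gap, no computable size bound and no decision procedure.

**Keywords:** homomorphism, non-MDP, POMDP, action-value aggregation, lower bound, decidability.

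## 1 Introduction

An agent in General Reinforcement Learning (GRL) may have to condition its actions on the whole history of interaction. There are infinitely many histories, so planning requires some form of abstraction. A *homomorphism* maps history-action pairs to a finite set of abstract state-action pairs. The agent solves a surrogate Markov Decision Process (MDP) on this set and uplifts the solution.

Majeed and Hutter [15], extending Extreme State Aggregation (ESA) [7], showed that the abstract process need not be Markovian for this to work. It suffices that the homomorphism is *Q-uniform*: merged pairs have optimal action-values within $\varepsilon$. They obtained weaker results for *V-uniform* homomorphisms, which constrain only the optimal value. Their outlook asks what the theory becomes for special classes such as finite Partially Observable MDPs (POMDPs), and how a homomorphism can be discovered. We study both questions for a given POMDP.

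The size bounds in this line of work are worst-case upper bounds. For a fixed discount factor and action set $\mathcal A$, discretizing the action-values gives $O(\varepsilon^{-|\mathcal A|})$ states [7]. A coarser abstraction, which is not Q-uniform, gives $O(|\mathcal A|2^{|\mathcal A|}/\varepsilon)$ states [16]. Neither bound says whether the size has to grow as $\varepsilon\to0$ in a particular environment.

For POMDPs, exact discounted planning is undecidable [14]. Sondik [20] identified finitely transient policies as a case with finite structure. More recently, Kutay et al. [12] studied the loss of controllers under a memory budget, and Zhang et al. [22] found minimal Markov states for a class of POMDPs with permutation dynamics. We know of no earlier characterization of the POMDPs that have a finite exact Q-uniform homomorphism.

**Contributions.** We prove a lower bound that applies to each finite POMDP individually. Unless one explicit homomorphism is exact, every Q-uniform homomorphism needs $\Omega(\log(1/\varepsilon))$ states. The exceptional POMDPs form a decidable class that can be solved exactly. This class is strictly larger than the class with finite MDP homomorphisms. Some of its members with $n$ hidden states need $2^{2^{\Omega(n)}}$ abstract states. Finally, we show that the gap, the size bound and the decidability all fail for V-uniform homomorphisms.

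Section 2 fixes the setup and Section 3 gives a motivating example. Section 4 introduces the main tools, Section 5 states the results and Section 6 discusses them. Appendices A and B contain the proofs and lemmas, and Appendix C lists the notation.

## 2 Preliminaries

Vectors are rows and matrices act on the right; kernels and images refer to this action. We write $\mathbf 1$ for the all-ones column and $\emptyset$ for the empty word. A *factor* is a contiguous subword. The *pattern* of a nonnegative matrix is the set of positions of its nonzero entries. The pattern of a product of nonnegative matrices depends only on their patterns.

### 2.1 Finite POMDPs as General Environments

Let $\mathcal A$, $\mathcal O$ and $\mathcal R\subseteq[0,1]$ be finite sets of actions, observations and rewards. Put $\Sigma:=\mathcal A\times\mathcal O\times\mathcal R$ and $m:=|\Sigma|\ge2$. The discount factor is $\gamma\in(0,1)$.

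**Assumption 1 (Finite POMDP).** The environment has $n$ hidden states with initial distribution $\mu$. For $\sigma=(a,o,r)$, the entry $M_\sigma(i,j)$ is the probability that action $a$ in state $i$ emits $(o,r)$ and leads to state $j$.

For a word $w\in\Sigma^*$, let $M_w$ be the product of the matrices of its letters. The *histories* are the words that can occur:
$$\mathcal H:=\{h\in\Sigma^*:\mu M_h\ne0\}.$$

For a nonzero vector $y\ge0$, let $Q^*(y,a)$ be the optimal action-value when the hidden state has distribution $y/(y\mathbf 1)$. It is a supremum of uniformly bounded linear functions of that distribution, one for each deterministic policy. Hence it is Lipschitz in the distribution. We have $Q^*(h,a)=Q^*(\mu M_h,a)$ and $V^*(h)=\max_aQ^*(h,a)$.

### 2.2 Homomorphism Setup

A homomorphism is a surjection $\psi:\mathcal H\times\mathcal A\to\mathcal S\times\mathcal B$ onto finite sets of abstract states and actions.

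**Assumption 2 (Causal and upliftable maps).** We have $\psi(h,a)=(f(h),g_h(a))$, where each $g_h:\mathcal A\to\mathcal B$ is onto.

The first condition is [15, Assumption 3]. The second ensures that every abstract policy can be uplifted. We call $\psi$

- *$\varepsilon$-Q-uniform* if $\psi(h,a)=\psi(h',a')$ implies $|Q^*(h,a)-Q^*(h',a')|\le\varepsilon$;
- *$\varepsilon$-V-uniform* if $f(h)=f(h')$ implies $|V^*(h)-V^*(h')|\le\varepsilon$.

*Exact* means $\varepsilon=0$. Let $N_Q(\varepsilon)$ and $N_V(\varepsilon)$ be the least possible $|\mathcal S|$ in each case, or $\infty$ if there is no such map. Q-uniformity implies V-uniformity, so $N_V\le N_Q$. Since $|\mathcal B|\le|\mathcal A|$,
$$Q^*\text{ has }k\text{ values pairwise more than }\varepsilon\text{ apart}\quad\Longrightarrow\quad N_Q(\varepsilon)\ge k/|\mathcal A|.\tag{1}$$
If $Q^*$ has finite range, the map $(h,a)\mapsto(Q^*(h,\cdot),a)$ shows that $N_Q(0)<\infty$. Similarly, $N_V(0)$ is the number of values of $V^*$.

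A *stochastic inverse* assigns to each abstract pair a distribution on its preimage. Averaging the law of the reward and next abstract state over this distribution gives the *surrogate MDP*, with optimal values $q^*$ and $v^*$. By [15, Theorem 8], if $\psi$ is $\varepsilon$-Q-uniform, then for every stochastic inverse the uplifted optimal policy loses at most $4\varepsilon/(1-\gamma)^2$. Thus $N_Q$ is the number of states needed to use that guarantee.

In an *MDP homomorphism*, the law of the reward and next abstract state depends only on $\psi(h,a)$. Such a map is exactly Q-uniform [15, Theorem 6].

## 3 Motivation for a Size Dichotomy

**Listening Problem.** Consider this variant of the tiger problem [10], with $\gamma=1/2$. The hidden state is uniform on $\{1,2,3\}$. A fourth state is absorbing, pays nothing and marks the end of the game. There are three actions.

- *Listen* emits $+$ with probabilities $(4,2,1)/8$ in the three states, and $-$ with probabilities $(1,2,4)/8$. In both cases it pays $0$ and keeps the state. Otherwise it pays $1/4$ and ends the game.
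- *Pass* pays $3/10$ and ends the game.
- *Claim* pays $1$ in state 2 and $0$ in the other states, and ends the game.

Let $d$ be the number of $+$ signs minus the number of $-$ signs. The belief is proportional to $(2^d,1,2^{-d})$, so the action-value of *claim* is
$$\beta_d=1/(1+2^d+2^{-d}).$$
By (1), $N_Q(\varepsilon)=\Omega(\log(1/\varepsilon))$. The beliefs with $d>t$ form a set of diameter $O(2^{-t})$, as do those with $d<-t$. Merging each tail shows that $N_Q(\varepsilon)=\Theta(\log(1/\varepsilon))$.

Before the end, the Bellman equation is solved by $V^*=\max\{\beta_d,3/10\}$, since *listen* is then worth at most $1/4$. We have $\beta_0=1/3$ and $\beta_d\le2/7$ for $d\ne0$. Hence $N_V(0)=3$. The unique optimal action is *claim* if $d=0$ and *pass* otherwise. No finite automaton can implement this rule.

**Modified Listening Problem.** Now let *claim* pay $1/2$ in state 2 and a fair random bit in states 1 and 3. Before the end, the three action-values are always $1/4$, $3/10$ and $1/2$. So $N_Q(0)=2$. There is no finite MDP homomorphism, because the probability $\beta_d$ of receiving reward $1/2$ takes infinitely many values.

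The two problems exhibit logarithmic and bounded $N_Q$. We will show that no slower unbounded growth occurs.

## 4 Key Elements of the Dichotomy

### 4.1 Twin Words and a Canonical Homomorphism

Call a square matrix $U$ *stable* if $\mathbb R^n$ is the direct sum of its image and its kernel. Let $E_U$ be the projection onto the image along the kernel. Since $U$ is invertible on its image, the Cayley–Hamilton theorem gives
$$E_U\in\operatorname{span}\{U,U^2,\dots,U^n\}.\tag{2}$$

Two words $p,p'$ are *twins* if $M_p$ and $M_{p'}$ are stable and have the same kernel, image and pattern. Twins may lead to very different beliefs. Put
$$L:=2^{2n^2+3n}.$$
By Lemma 7, every history of length $L$ has a factor that can be turned into a shorter twin by one contiguous deletion.

Define $\kappa(\emptyset):=\emptyset$. For $h\sigma\in\mathcal H$, set $\kappa(h\sigma):=\kappa(h)\sigma$ if this word is shorter than $L$. Otherwise obtain $\kappa(h\sigma)$ from $\kappa(h)\sigma$ by the first such deletion in some fixed order.

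By induction, $M_{\kappa(h)}$ and $M_h$ have the same pattern, so the definition makes sense. The map $\kappa$ fixes every history shorter than $L$ and satisfies $\kappa(h\sigma)=\kappa(\kappa(h)\sigma)$. It is therefore computed by a finite automaton with fewer than $m^L$ states. The *canonical homomorphism* is
$$\psi_\kappa(h,a):=(\kappa(h),a).$$
Its definition involves neither $\gamma$ nor any value function.

### 4.2 Tables and Their Residuals

The function $Q^*$ is not linear in the belief. We recover linearity by fixing the candidate values and varying only the belief.

A *table* is a bounded function $\lambda:\Sigma^*\times\mathcal A\to\mathbb R$. Write $\bar\lambda(z):=\max_a\lambda(z,a)$. Its Bellman residuals are the linear functionals
$$R_{z,a}(y):=\sum_{\sigma=(a,o,r)}(yM_{z\sigma}\mathbf 1)\,\big(\lambda(z,a)-r-\gamma\bar\lambda(z\sigma)\big),\qquad y\in\mathbb R^n,$$
where the sum is over $o$ and $r$. Let $W_\lambda$ be their common kernel. For $y\ge0$, define the error of the table by
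$$\Delta_\lambda(y,z):=\max_a|Q^*(yM_z,a)-\lambda(z,a)|,$$
with $\Delta_\lambda(y,z):=0$ if $yM_z=0$. Lemma 8 compares these errors, in both directions, with the distance from $y$ to $W_\lambda$.

## 5 Main Results

### 5.1 Q-Uniform Homomorphisms

**Theorem 3 ($\psi_{Q^*}$ dichotomy).** *For every finite POMDP, exactly one of the following holds.*

*(i) The canonical homomorphism $\psi_\kappa$ is exactly Q-uniform. In particular, $N_Q(\varepsilon)<m^L$ for all $\varepsilon\ge0$.*

*(ii) There are $c,\varepsilon_0>0$, depending on the POMDP, such that $N_Q(\varepsilon)\ge c\log(1/\varepsilon)$ for all $0<\varepsilon<\varepsilon_0$.*

*Proof.* See Appendix A. ∎

The probabilities may be arbitrary real numbers. The listening problem shows that the rate in (ii) cannot be increased.

A homomorphism is allowed to be an arbitrary function of the history. The theorem shows that this freedom does not enlarge the class of POMDPs with a finite exact Q-uniform homomorphism. If any such map exists, the automaton $\kappa$ already gives one. This makes the discovery problem decidable.

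**Theorem 4 ($\psi_{Q^*}$ discovery).** *Given a POMDP with rational probabilities, rewards and discount factor, one can decide which case of Theorem 3 holds in time polynomial in $m^L$ and the input length. In case (i), one can compute in the same time all values of $Q^*$ and a finite automaton that outputs an optimal action at every history.*

*Proof.* See Appendix A. ∎

The next theorem shows that the double exponential is unavoidable, both in the size bound and in the time needed to write down the automaton.

**Theorem 5 ($\psi_{Q^*}$ lower bound).** *For every $k\ge2$ there is a POMDP with $n=8k+8$ hidden states, $4k+2$ actions, two observations and rewards in $\{0,1\}$ such that, for every $\gamma\in(0,1)$:*

*(i) $2^{2^k-1}\le N_V(0)\le N_Q(0)<\infty$.*

*(ii) Every deterministic finite automaton that reads the history and always outputs an optimal action has at least $2^{2^{k-1}-1}$ states.*

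*Proof.* See Appendix A. ∎

### 5.2 V-Uniform Homomorphisms

Theorems 3 and 4 depend on preserving the values of suboptimal actions. Their analogues for $V^*$ are false.

**Theorem 6 ($\psi_{V^*}$).** *Fix a rational $\gamma\in(0,1)$ and consider finite POMDPs with rational data.*

*(i) It is undecidable whether $N_V(0)<\infty$.*

*(ii) No computable function of $n$ and $m$ bounds the finite values of $N_V(0)$.*

*(iii) For every computable, nondecreasing and unbounded $\phi:\mathbb N\to\mathbb N$, some POMDP has $N_V(2^{-t})\to\infty$ and $N_V(2^{-t})\le2+\phi(t)$ for all $t$.*

*Proof.* See Appendix A. ∎

## 6 Discussion, Outlook and Conclusion

The table compares the two kinds of homomorphism on finite POMDPs.

| | Q-uniform | V-uniform |
|---|---|---|
| Slowest unbounded growth as $\varepsilon\to0$ | $\Theta(\log(1/\varepsilon))$ | below any given computable rate |
| Worst-case finite exact size | doubly exponential | no computable bound |
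| Existence of a finite exact map | decidable | undecidable |
| A finite exact map implies an automaton optimal at every history | yes | no |

**Versus Weighted Automata.** The closest earlier results concern matrix products without a maximization. Finiteness of a finitely generated rational matrix semigroup is decidable [8, 17], and Bumpus et al. [3] bound the length of the products needed to generate a finite one. Bell and Smertnig [2] compute the linear hull of a weighted automaton. This decides whether a POMDP has finitely many beliefs, which is sufficient for case (i). By Section 3 it is not necessary.

Guttenberg et al. [6] characterize finite quotients of matrix semigroups through their rank-stable subsemigroups. Lemma 7 uses the rank and exterior-algebra method of [3, 6, 9, 19], with patterns tracked as well. The new steps are Lemmas 10 and 11, which connect this method to the Bellman optimality equation and give the logarithmic gap.

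The maximization changes the answer. Elements of a finite rational matrix monoid have polynomial bit size [1], so their number is singly exponential in the input length. The POMDPs of Theorem 5 have input length polynomial in $k$ and doubly exponentially many values.

### 6.1 Outlook

**The Inner Exponent.** The upper bound is $m^{2^{O(n^2)}}$ and the lower bound is $2^{2^{\Omega(n)}}$. We have not closed this gap. The exact complexity of the decision problem also remains open.

**Other Abstractions.** The lower bound of Theorem 3 concerns Q-uniform homomorphisms. Coarser abstractions with performance guarantees, such as those of [16], are not covered by it.

### 6.2 Conclusion

In a finite POMDP, the guarantee of [15] can be driven to zero loss with $o(\log(1/\varepsilon))$ states only if a fixed finite automaton is already lossless. Those POMDPs can be recognized and solved exactly, at a doubly exponential cost in size that cannot in general be avoided.

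## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 3

The two cases exclude each other. Suppose that (ii) fails. The word $\kappa(h)$ arises from $h$ by finitely many replacements of a factor by a twin. By Lemma 11, each replacement preserves all optimal action-values. Hence $Q^*(h,a)=Q^*(\kappa(h),a)$ for all $h$ and $a$, which is (i). ∎

### A.2 Proof of Theorem 4

Let $\mathcal S$ be the set of histories shorter than $L$. Compute the transitions of $\kappa$ by trying all factors and deletions; being twins is tested by linear algebra. Form the surrogate MDP of $\psi_\kappa$ whose stochastic inverse at $(s,a)$ is the point mass on the history $s$ and action $a$. Compute its $q^*$ and $v^*$ by linear programming.

Next compute a basis of each space
$$X_s:=\operatorname{span}\{\mu M_h:\kappa(h)=s\}.$$
Start with $\mu$ in the basis of $X_\emptyset$. Whenever $y$ is a basis vector of $X_s$ and $s\sigma\in\mathcal H$, add $yM_\sigma$ to the basis of $X_{\kappa(s\sigma)}$ if it is independent of that basis. This stops after at most $n|\mathcal S|$ additions. Induction on $h$ shows that the resulting bases span the spaces $X_s$.

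Finally, test for every $s$, every $a$ and every basis vector $y$ of $X_s$ whether
$$\sum_{\sigma=(a,o,r):\ s\sigma\in\mathcal H}(yM_\sigma\mathbf 1)\,\big(q^*(s,a)-r-\gamma v^*(\kappa(s\sigma))\big)=0.\tag{3}$$
Recall that $h\sigma\in\mathcal H$ if and only if $\kappa(h)\sigma\in\mathcal H$. By linearity, all tests succeed if and only if $q^*(\kappa(h),a)$ satisfies the Bellman optimality equation at every history.

If they succeed, uniqueness of the bounded solution gives $Q^*(h,a)=q^*(\kappa(h),a)$. So case (i) holds, and the automaton $\kappa$ with output $\arg\max_aq^*(s,a)$ is optimal.

Conversely, in case (i) the restriction of $Q^*$ to $\mathcal S\times\mathcal A$ solves the Bellman optimality equation of the surrogate. It therefore equals $q^*$, and all tests succeed.

Every basis vector has the form $\mu M_h$ with $|h|\le n|\mathcal S|$. Thus all steps take time polynomial in $m^L$ and the input length. ∎

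### A.3 Proof of Theorem 5

The agent can store arbitrarily long numbers in the belief. A hidden token makes those numbers affect the values only for exponentially many steps. Enforcing a counter by tokens is a familiar device from careful synchronization [18].

**Construction.** A *counting state* is a triple $(\tau,\zeta_1,\zeta_2)$. Here $\zeta_1,\zeta_2$ are bits, and the token $\tau$ is either *dead* or a pair $(i,b)\in\{1,\dots,k\}\times\{0,1\}$. There are also three *final states*, called *plain*, *win* and *lose*, and an absorbing end state. This gives $4(2k+1)+4=8k+8$ states.

Initially $\zeta_1=\zeta_2=0$ and $\tau=(i,0)$ with $i$ uniform. Observations and rewards are $0$ unless specified. In a counting state, the actions work as follows.

- $\mathrm{write}(j,\ell,c)$, for $1\le j\le k$, $\ell\in\{1,2\}$ and $c\in\{0,1\}$, overwrites $\zeta_\ell$ by $c$ with probability $1/2$. A token $(i,b)$ is unchanged if $i>j$. Its bit is flipped if $i=j$ and $b=0$, or if $i<j$ and $b=1$. In all other cases the token becomes or stays dead.
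- $\mathrm{read}(\ell)$, for $\ell\in\{1,2\}$, emits $\zeta_\ell$. If $\zeta_\ell=0$, it leads to *plain*. If $\zeta_\ell=1$, it leads to *win* when the token is alive and to *lose* otherwise.

Put $\eta:=1-1/k$. In a final state, each write action pays $1$ with probability $\eta$. Each read action pays $1$ in *win* and $0$ in the other two states. All actions then lead to the end state.

**Values.** After a sequence $h$ of writes, $\tau$, $\zeta_1$ and $\zeta_2$ are independent. Let $x_\ell:=\Pr(\zeta_\ell=1)$, and let $\alpha$ be the probability that the token is alive. It is a multiple of $1/k$. Call $h$ *legal* if $\alpha=1$.

View the bits of the $k$ possible tokens as a binary counter. A write keeps all tokens alive exactly when $j$ is the position of the lowest zero bit, and it then increments the counter. So legal sequences have length at most $T:=2^k-1$. This length is attained, with $\ell$ and $c$ chosen freely at each step.

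After a read that emits $0$, the value is $\eta$. After a read that emits $1$, it is $\max\{\eta,\alpha\}$, which equals $\eta$ unless $h$ is legal. Therefore
$$Q^*(h,\mathrm{read}(\ell))=\begin{cases}\gamma(\eta+x_\ell/k)&\text{if }h\text{ is legal},\\ \gamma\eta&\text{otherwise}.\end{cases}\tag{4}$$

Further writes cannot make an illegal sequence legal. So an illegal sequence has value $\gamma\eta$, and each write there has action-value $\gamma^2\eta$. After the first read, all action-values lie in $\{0,1/k,\dots,1\}$. The remaining histories are the finitely many legal sequences. Hence $Q^*$ has finite range and $N_Q(0)<\infty$.

**(i)** Writing $c$ to register $\ell$ replaces $x_\ell$ by $(x_\ell+c)/2$. Thus $t$ writes to a register can produce any multiple of $2^{-t}$ in $[0,1)$. After $T$ legal writes to register 1, every further write is illegal, so (4) gives $V^*=\gamma(\eta+x_1/k)$. These are $2^T$ distinct values.

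**(ii)** Let $t:=2^{k-1}-1$, so that $T=2t+1$. Take two different legal sequences of $t$ writes to register 1, producing $x<x'$. Extend both by the same $t+1$ legal writes to register 2, producing $x_2=x+2^{-t-1}$. Then $x<x_2<x'$.

By (4), the unique optimal action is $\mathrm{read}(2)$ after the first extension and $\mathrm{read}(1)$ after the second. The automaton must therefore be in different states after any two of the $2^t$ sequences. ∎

### A.4 Proof of Theorem 6

We use two classical devices: encoding words as numbers inside matrix products [11], and turning integer matrices into stochastic ones [21].

A *queue machine* has a finite control, an alphabet $\Gamma$ and a nonempty initial queue $w_0$. In each step it pops one symbol, then deterministically pushes a nonempty word and changes its control state. It *signals* whenever the control is in a designated set of states. Such machines simulate Turing machines effectively by cycling through the tape.

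From a queue machine we will compute a POMDP with
$$N_V(0)=2+\#\{\text{signals}\},\qquad N_V(2^{-t})\le2+\#\{\text{signals up to step }t\}.\tag{5}$$

**Records.** For $w\in\Gamma^*$, let $\operatorname{push}(w)$ be the word pushed when the control is fed $w$. Let $\diamond$ be a new letter. Call $w\diamond w'$, with $w,w'\in\Gamma^*$, a *record* if the control signals after reading $w$ and
$$ww'=w_0\operatorname{push}(w).$$
The first $i$ letters of $w$ determine more than $i$ letters of the right side. By induction, $w$ is the sequence actually popped in the first $|w|$ steps, and $w'$ is the queue at that time. So records correspond one-to-one to signals. The record of a signal at step $t$ has length greater than $t$, and later records are strictly longer.

**A linear test for records.** Identify the letters of $\Gamma$ with the nonzero digits in base $|\Gamma|+1$. While reading $v\in(\Gamma\cup\{\diamond\})^*$, a finite automaton runs the control up to the first $\diamond$. It accepts if $v$ contains exactly one $\diamond$ and the control signals there.

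Let $\xi$ be the number written by $v$ with each $\diamond$ erased. Let $\xi'$ be the number written by $w_0\operatorname{push}(w)$, where $w$ is the longest prefix of $v$ without $\diamond$. Then
$$F(v):=\mathbb 1[\text{the automaton accepts }v]-(\xi-\xi')^2$$
equals $1$ on records and is at most $0$ elsewhere.

Each letter changes $\xi$ and $\xi'$ by integer affine maps that depend only on the letter and the automaton state. Consider the products of an indicator of an automaton state with a monomial of degree at most two in $\xi,\xi'$. The vector of these products is updated linearly. Hence $F(v)=\alpha J_v\beta$ for a computable integer row $\alpha$, integer matrices $J_c$ and an integer column $\beta$.

**The POMDP.** Choose an integer $C\ge2$ with $\gamma(1+C^{-2})\le1$ that bounds $\|\alpha\|_1$, every $|\beta_i|$ and every absolute row sum of every $J_c$. The hidden states are the pairs $(i,e)$ with $e=\pm1$, a neutral state, and an absorbing end state that pays nothing. There is one observation.

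The POMDP starts in $(i,\operatorname{sgn}\alpha_i)$ with probability $|\alpha_i|/C$. Each letter $c$ is an action. It pays $0$ and moves $(i,e)$ to $(j,e\operatorname{sgn}J_c(i,j))$ with probability $|J_c(i,j)|/C$. In both cases the remaining probability goes to the neutral state, which letters leave fixed.

Two further actions lead to the end state. *Pass* pays a fair random bit. *Claim* pays a random bit with mean $(1+e\beta_i/C)/2$ in state $(i,e)$ and mean $1/2$ in the neutral state.

After the letters $v$, induction gives
$$\Pr(i,+1)-\Pr(i,-1)=(\alpha J_v)_i\,C^{-|v|-1}.$$
So *claim* is worth $\frac12(1+F(v)C^{-|v|-2})$. A further letter is worth at most $\gamma(1+C^{-2})/2\le1/2$. Therefore $V^*$ is $0$ after the end, $\frac12(1+C^{-|v|-2})$ at a record $v$, and $1/2$ elsewhere.

Distinct records have distinct values. All records of signals after step $t$ have values in $[1/2,\,1/2+2^{-t}]$. This proves (5).

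**(i)** Let the queue machine simulate a Turing machine silently, and signal forever once that machine halts. Then $N_V(0)<\infty$ if and only if it does not halt.

**(ii)** Instead, let the queue machine signal exactly $t$ times if the Turing machine halts after $t$ steps, and never if it does not halt. Then $N_V(0)$ is always finite. A computable bound on it would bound the halting time.

**(iii)** Before its $i$-th signal, let the machine find the least $t_i$ with $\phi(t_i)\ge i$ and wait $t_i$ steps. It signals at most $\phi(t)$ times up to step $t$. It signals infinitely often, so $V^*$ has infinite range and $N_V(2^{-t})\to\infty$. ∎

## Appendix B: Lemmas

The first lemma makes the canonical homomorphism well defined.

**Lemma 7 (Shortening).** *Every word $w$ of length $L$ with $M_w\ne0$ has a factor $p$ from which one contiguous deletion produces a shorter twin $p'$.*

*Proof.* Put $K:=2^n$. We use the following form of the skew two-families theorem [4, 13].

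$(*)$ If $X_i$, $Y_i$ and $X_iY_i$ are $n\times n$ matrices of rank $\ell\ge1$ for $i=1,\dots,K$, then $X_iY_j$ has rank $\ell$ for some $i<j$.

To see this, replace each $X_i$ by $\ell$ rows spanning its row space, and each $Y_i$ by $\ell$ columns spanning its column space. The ranks of the products do not change. By the Cauchy–Binet formula, the $K\times K$ matrix $(\det X_iY_j)_{ij}$ has rank at most $\binom n\ell<K$. Its diagonal entries are nonzero, so it is not lower triangular. This proves $(*)$. Reversing the order gives the same statement with $i>j$.

Call $\operatorname{rank}M_u$ the rank of a word $u$. Note that $L=2^{n^2}K(4K)^n$. Split $w$ into $4K$ blocks of equal length. If some block has larger rank than $w$, pass to that block and repeat. This can happen at most $n-1$ times.

We reach a factor $u_1\cdots u_{4K}$ of some rank $\ell\ge1$ whose blocks all have rank $\ell$ and length at least $2^{n^2}K$. Every factor of it that contains a whole block also has rank $\ell$.

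Apply $(*)$ to $X_i=M_{u_{3i-1}}$ and $Y_i=M_{u_{3i}}$. We get $i<j$ such that $X_jY_i$ has rank $\ell$. Let
$$p:=u_{3i}\cdots u_{3j-1},$$
which has at least three blocks. By equality of ranks, $M_p$ has the kernel of $Y_i$ and the image of $X_j$. These spaces meet only in $0$, because $X_jY_i$ has rank $\ell$. So $M_p$ is stable.

There are at least $2^{n^2}K$ ways to cut $p$ within its second block. Hence there are $K$ cuts $p=s_te_t$, in increasing order of position, for which all $M_{s_t}$ have the same pattern. The words $s_t$ and $e_t$ have rank $\ell$. By $(*)$, the word $p':=s_te_{t'}$ has rank $\ell$ for some $t<t'$.

The word $p'$ is shorter than $p$. It begins and ends with the same blocks, so $M_{p'}$ has the kernel and image of $M_p$. Its pattern is that of $M_{s_{t'}}M_{e_{t'}}=M_p$. ∎

The next lemma relates the error of a table to a subspace. Distances are in the $1$-norm.

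**Lemma 8 (Errors and residuals).** *For every table $\lambda$ there are a constant $C$ and a finite set $Z\subseteq\Sigma^*$ containing $\emptyset$ such that, for all $y\ge0$:*

*(a) $(yM_z\mathbf 1)\,\Delta_\lambda(y,z)\le C\operatorname{dist}(y,W_\lambda)$ for every word $z$.*

*(b) $\operatorname{dist}(y,W_\lambda)\le C\,(y\mathbf 1)\max_{z\in Z}\Delta_\lambda(y,z)$.*

*Proof.* (a) Fix $z$ with $yM_z\ne0$ and an action $a$. For a deterministic policy $\Pi$ with first action $a$, put
$$\Phi_\Pi:=\sum_v\gamma^{|v|}R_{zv,\Pi(v)},$$
where $v$ ranges over the words whose actions follow $\Pi$. This linear functional vanishes on $W_\lambda$. At each standard basis vector, its absolute value is at most $C_0:=(2\|\lambda\|_\infty+1)/(1-\gamma)$. Hence $|\Phi_\Pi(y)|\le C_0\operatorname{dist}(y,W_\lambda)$.

Write $\omega_v:=yM_{zv}\mathbf 1$, and let $Q^\Pi$ be the return of $\Pi$ from the belief given by $yM_z$. Telescoping gives
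$$\Phi_\Pi(y)=\omega_\emptyset\big(\lambda(z,a)-Q^\Pi\big)-\sum_{v\ne\emptyset}\gamma^{|v|}\omega_v\big(\bar\lambda(zv)-\lambda(zv,\Pi(v))\big).$$
The last sum is nonnegative, so $\omega_\emptyset(Q^\Pi-\lambda(z,a))\le|\Phi_\Pi(y)|$ for every $\Pi$. The sum is zero if $\Pi$ is greedy for $\lambda$ after its first action. For that policy, $\omega_\emptyset(\lambda(z,a)-Q^\Pi)\le|\Phi_\Pi(y)|$. Since $Q^*(yM_z,a)=\sup_\Pi Q^\Pi$, part (a) follows.

(b) Finitely many residuals $R_{z,a}$ already have common kernel $W_\lambda$. The maximum of their absolute values is a norm on $\mathbb R^n/W_\lambda$, so it is equivalent to the distance. Let $Z$ consist of $\emptyset$, the words $z$ of these residuals, and their one-letter extensions. Subtracting the Bellman optimality equation at $yM_z$ from such a residual gives
$$|R_{z,a}(y)|\le\sum_{\sigma=(a,o,r)}(yM_{z\sigma}\mathbf 1)\big(\Delta_\lambda(y,z)+\gamma\Delta_\lambda(y,z\sigma)\big)\le2(y\mathbf 1)\max_{z'\in Z}\Delta_\lambda(y,z').\qquad∎$$

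We say that $U\ge0$ has *idempotent pattern* if $U^2$ and $U$ have the same pattern. All positive powers of $U$ then share it. The following fact is classical, cf. [5].

**Lemma 9 (Powers).** *If $U\ge0$ has idempotent pattern, each nonzero entry of $U^j$ is asymptotic to $cj^e\rho^j$ as $j\to\infty$. Here $c,\rho>0$ and the integer $e\ge0$ depend on the entry.*

*Proof.* The graph of $U$ is transitive. So each strongly connected diagonal block is either positive or a $1\times1$ zero block. By Perron's theorem, entries of powers of a positive block are asymptotic to $c\rho^j$.

Group the paths of the graph by the edges they use between blocks. This writes an entry of $U^j$ as a finite positive combination of shifted convolutions of such sequences and of finitely supported ones.

Nonnegative sequences that are finitely supported or asymptotic to some $cj^e\rho^j$ are closed under these operations. In a convolution with unequal rates, the larger rate and its exponent survive, by dominated convergence. With equal rates, exponents $e,e'$ give exponent $e+e'+1$, by a Riemann sum. Finally, a nonzero entry is positive for all $j\ge1$, so it is not finitely supported. ∎

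The next lemma is the source of the logarithmic lower bound.

**Lemma 10 (Pumping).** *Suppose case (ii) of Theorem 3 fails. Let $x=\mu M_h$ for a word $h$, and let $U=M_u$ be stable with idempotent pattern. Then there is a table $\lambda$ such that $xU$ and $xE_U$ both lie in $W_\lambda$.*

*Proof.* Put $x_j:=xU^j$ for $j\ge1$. For a word $z$, the pattern of $x_jM_z$ does not depend on $j$. If this vector is nonzero, its normalization converges, by Lemma 9. By continuity of $Q^*$ we may define
$$\lambda(z,a):=\lim_{j\to\infty}Q^*(x_jM_z,a).$$
For all other $z$, set $\lambda(z,a):=0$.

Call $z$ *bad* if $\Delta_\lambda(x_j,z)>0$ for some $j$. If no word is bad, Lemma 8(b) puts every $x_j$ in $W_\lambda$. Then (2) puts $xE_U$ there too, and we are done. We show that a bad word would imply case (ii).

*Step 1: choose a bad word of smallest mass.* The mass $x_jM_z\mathbf 1$ of a bad word is positive for all $j$. It is a fixed nonnegative combination of the coordinates of $x_j$. So only finitely many orders of growth $j^e\rho^j$ occur. Choose a bad word $w$ whose order is smallest, and put $y_j:=x_jM_w$.

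Apply Lemma 8 to the shifted table $\lambda'(z,a):=\lambda(wz,a)$, obtaining a finite set $Z$. Define
$$D_j:=\max_{z\in Z}\Delta_{\lambda'}(y_j,z)=\max_{z\in Z}\Delta_\lambda(x_j,wz).$$
If $wz$ is not bad, its term is zero. If it is bad, then $(y_jM_z\mathbf 1)/(y_j\mathbf 1)$ is bounded away from zero, by the choice of $w$. The two parts of Lemma 8 therefore give $c_1,c_2>0$ with
$$c_1D_j\le\frac{\operatorname{dist}(y_j,W_{\lambda'})}{y_j\mathbf 1}\le c_2D_j\qquad\text{for all }j\ge1.\tag{6}$$

*Step 2: the errors cannot drop abruptly.* Since $U^j=U^jE_U$, equation (2) writes $y_j$ as a linear combination of $y_{j+1},\dots,y_{j+n}$, with coefficients independent of $j$. Distance to a subspace is a seminorm. By Lemma 9, the ratios $(y_{j+i}\mathbf 1)/(y_j\mathbf 1)$ for $1\le i\le n$ are bounded. So (6) gives a constant $\theta\in(0,1)$ with
$$\max_{1\le i\le n}D_{j+i}\ge\theta D_j\qquad\text{for all }j\ge1.\tag{7}$$

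*Step 3: the errors visit every scale.* Since $w$ is bad and $\emptyset\in Z$, some $D_{j_0}$ is positive. Also $D_j\to0$, by the definition of $\lambda$. By (7), there is a subsequence starting at $j_0$ in which each term is at least $\theta$ times the previous one. It meets $[\theta\delta,\delta]$ for every $0<\delta\le D_{j_0}$.

Put $\delta_t:=(\theta/2)^tD_{j_0}$ and choose a term $d_t\in[\theta\delta_t,\delta_t]$. For $s<t$,
$$d_s-d_t\ge\theta\delta_s-\delta_{s+1}=\delta_{s+1}\ge\delta_t.$$
So the terms $d_t$ with $\delta_t>\varepsilon$ are pairwise more than $\varepsilon$ apart. There are $\Omega(\log(1/\varepsilon))$ of them.

Each has the form $|Q^*(hu^jwz,a)-\lambda(wz,a)|$ for some history $hu^jwz$ and some $(z,a)\in Z\times\mathcal A$. At least a fraction $1/(|Z||\mathcal A|)$ of them share the same $(z,a)$. By the reverse triangle inequality, their action-values are pairwise more than $\varepsilon$ apart. Now (1) gives case (ii), a contradiction. ∎

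The last lemma shows that twins are interchangeable whenever the lower bound fails.

**Lemma 11 (Twins).** *Suppose case (ii) of Theorem 3 fails. If $p,p'$ are twins and $hpz\in\mathcal H$, then $hp'z\in\mathcal H$ and $Q^*(hpz,\cdot)=Q^*(hp'z,\cdot)$.*

*Proof.* Put $G:=M_p$, $G':=M_{p'}$ and $x:=\mu M_h$. Equality of patterns gives $hp'z\in\mathcal H$. Let $E$ be the common projection $E_G=E_{G'}$. Every nonempty product of $G$ and $G'$ is invertible on their common image and vanishes on their common kernel. So it is stable, with projection $E$.

Let $U$ be such a product with idempotent pattern, and let $x'=\mu M_{h'}$ for some word $h'$. We claim that for every word $v$,
$$Q^*(x'UM_v,\cdot)=Q^*(x'EM_v,\cdot),\tag{8}$$
provided both vectors are nonnegative and nonzero. Indeed, Lemma 10 gives a table $\lambda$ with $x'U,x'E\in W_\lambda$. Both vectors in (8) then lie in $W_{\lambda'}$, where $\lambda'(w,a):=\lambda(vw,a)$. By Lemma 8(a) at the empty word, both sides equal $\lambda(v,\cdot)$.

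Patterns form a finite semigroup, so $G^k$ has idempotent pattern for some $k\ge1$. The matrix $G'G^{k-1}$ has the same pattern. Put
$$y:=xG'G^kM_z.$$
This vector is nonzero. Otherwise $xG'G^{ik}M_z=0$ for all $i\ge1$, since these vectors share one pattern. Then (2), applied to $G^k$, would give $xG'M_z=xG'EM_z=0$, contradicting $hp'z\in\mathcal H$.

Apply (8) with $x'=x$, $U=G'G^{k-1}$ and $v=pz$. Since $EG=G$,
$$Q^*(y,\cdot)=Q^*(xGM_z,\cdot).$$
Apply it again with $x'=xG'$, $U=G^k$ and $v=z$. Since $G'E=G'$,
$$Q^*(y,\cdot)=Q^*(xG'M_z,\cdot).$$
The two right sides are $Q^*(hpz,\cdot)$ and $Q^*(hp'z,\cdot)$. ∎

## Appendix C: List of Notation

| Symbol | Explanation |
|---|---|
| $n$, $\mu$ | number of hidden states and initial distribution |
| $\Sigma$, $m$ | action-observation-reward triples and their number |
| $M_w$, $\mathcal H$ | matrix of a word and set of possible histories |
| $N_Q(\varepsilon)$, $N_V(\varepsilon)$ | fewest states of an $\varepsilon$-Q-uniform or $\varepsilon$-V-uniform homomorphism |
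| $E_U$ | projection onto the image of a stable matrix along its kernel |
| $L$ | $2^{2n^2+3n}$ |
| $\kappa$, $\psi_\kappa$ | history-shortening map and canonical homomorphism |
| $\lambda$, $R_{z,a}$ | table and its Bellman residuals |
| $W_\lambda$, $\Delta_\lambda$ | common kernel of the residuals and error of the table |
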